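# A Short Proof of Cut-Elimination for a Logic with Stratified Definitions and Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** McDowell and Miller reason about higher-order abstract syntax in $FO\lambda^{\Delta\mathbb N}$, an intuitionistic sequent calculus with stratified definitions and natural number induction. Their framework rests on the cut-elimination theorem for this logic. We give a short proof of that theorem in its full generality. The proof uses one inductively defined relation on sequents, and it needs no multicut rule, no reduction relation, and no notion of normalizable derivation. We also rederive, for their encoding of PCF, determinacy, equivalence of the two semantics, subject reduction, and unicity of typing. Our derivation of unicity needs neither fresh names nor the recursion construct on which theirs depends.

## INTRODUCTION

Logics with definitions allow a specification to be read as a closed theory, so that an assumed judgment can be analyzed by cases. McDowell and Miller [2002] combine this device with natural number induction in the logic $FO\lambda^{\Delta\mathbb N}$, and use it to reason about languages encoded in higher-order abstract syntax. The consistency of the logic and the adequacy of their encodings both depend on cut-elimination (their Proposition 1.1). We take this to be the main theorem of the framework.

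Gentzen's argument does not apply, since unfolding a definition or an induction can enlarge the cut formula. The original proof [McDowell 1997; McDowell and Miller 2000] therefore defines a reduction relation on derivations and shows by a reducibility argument that it terminates. The theorem, however, speaks only of which sequents are derivable.

In this paper we work with sequents throughout. We define a *forcing* relation by the cut-free rules, with one essential change: an implication is forced on the right when forcing its antecedent entails forcing its consequent. Forced sequents are easily seen to have cut-free derivations, and a structural induction shows that every derivable sequent is forced.

Part I (Sections 1–4) contains this proof. Part II (Sections 5–7) is independent of it and treats the principal application in McDowell and Miller [2002], their Theorem 8.2 on PCF. There the simplification lies in the unicity of typing, while the other properties follow by standard arguments. We do not revisit their linear specification logic or PCF with references. Neither part assumes any result from their papers.

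## PART I: CUT-ELIMINATION

We first recall the logic and state the theorem. We then define forcing and show that it lies between derivability and cut-free derivability.

## 1. The Logic and the Theorem

Terms are simply typed $\lambda$-terms modulo $\alpha\beta\eta$-conversion, and formulas are terms of type $o$. The types of variables do not contain $o$, so substitution never changes the outermost connective or predicate of a formula. In a sequent $\Gamma\longrightarrow C$, the antecedent $\Gamma$ is a finite multiset. We write $\theta[x\mapsto t]$ for the substitution that sends $x$ to $t$ and otherwise agrees with $\theta$.

Each predicate has a natural number *level*, which its atoms inherit. The formulas $\bot$ and $\top$ have level $0$, quantifiers preserve the level, $\land$ and $\lor$ take the maximum, and
$$\mathrm{lvl}(B_1\supset B_2)=\max(\mathrm{lvl}(B_1)+1,\mathrm{lvl}(B_2)).$$
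A *stratified definition* is a possibly infinite set of clauses $H\triangleq G$, with $H$ atomic and $\mathrm{lvl}(G)\le\mathrm{lvl}(H)$. The *defined* predicates include all those that head a clause, and do not include $\mathit{nat}$.

**Table I. The rules of $FO\lambda^{\Delta\mathbb N}$**

$$\frac{}{A,\Gamma\longrightarrow A}\,\mathit{init}\qquad
\frac{B,B,\Gamma\longrightarrow C}{B,\Gamma\longrightarrow C}\,c\mathcal L\qquad
\frac{\Delta\longrightarrow B\quad B,\Gamma\longrightarrow C}{\Delta,\Gamma\longrightarrow C}\,\mathit{cut}$$

$$\frac{}{\Gamma\longrightarrow\top}\,\top\mathcal R\qquad
\frac{B_i,\Gamma\longrightarrow C}{B_1\land B_2,\Gamma\longrightarrow C}\,\land\mathcal L\qquad
\frac{\Gamma\longrightarrow B_1\quad\Gamma\longrightarrow B_2}{\Gamma\longrightarrow B_1\land B_2}\,\land\mathcal R$$

$$\frac{}{\bot,\Gamma\longrightarrow C}\,\bot\mathcal L\qquad
\frac{B_1,\Gamma\longrightarrow C\quad B_2,\Gamma\longrightarrow C}{B_1\lor B_2,\Gamma\longrightarrow C}\,\lor\mathcal L\qquad
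\frac{\Gamma\longrightarrow B_i}{\Gamma\longrightarrow B_1\lor B_2}\,\lor\mathcal R$$

$$\frac{\Gamma\longrightarrow B_1\quad B_2,\Gamma\longrightarrow C}{B_1\supset B_2,\Gamma\longrightarrow C}\,{\supset}\mathcal L\qquad
\frac{B_1,\Gamma\longrightarrow B_2}{\Gamma\longrightarrow B_1\supset B_2}\,{\supset}\mathcal R$$

$$\frac{B[t/x],\Gamma\longrightarrow C}{\forall x.B,\Gamma\longrightarrow C}\,\forall\mathcal L\quad
\frac{\Gamma\longrightarrow B[y/x]}{\Gamma\longrightarrow\forall x.B}\,\forall\mathcal R\quad
\frac{B[y/x],\Gamma\longrightarrow C}{\exists x.B,\Gamma\longrightarrow C}\,\exists\mathcal L\quad
\frac{\Gamma\longrightarrow B[t/x]}{\Gamma\longrightarrow\exists x.B}\,\exists\mathcal R$$

$$\frac{}{\Gamma\longrightarrow \mathit{nat}\,z}\,\mathit{nat}\mathcal R\quad
\frac{\Gamma\longrightarrow \mathit{nat}\,t}{\Gamma\longrightarrow \mathit{nat}\,(s\,t)}\,\mathit{nat}\mathcal R\quad
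\frac{\longrightarrow P\,z\quad P\,j\longrightarrow P\,(s\,j)\quad P\,t,\Gamma\longrightarrow C}{\mathit{nat}\,t,\Gamma\longrightarrow C}\,\mathit{nat}\mathcal L$$

$$\frac{\Gamma\longrightarrow G\rho}{\Gamma\longrightarrow H\rho}\,\mathit{def}\mathcal R\ \ (H\triangleq G)\qquad
\frac{\{\,G\kappa,\Gamma\kappa\longrightarrow C\kappa\mid H\triangleq G,\ \kappa\in CSU(A,H)\,\}}{A,\Gamma\longrightarrow C}\,\mathit{def}\mathcal L$$

In Table I, $A$ is atomic, $y$ is not free in the conclusion, and $j$ is not free in $P$. In $\mathit{def}\mathcal L$, the predicate of $A$ is defined, and each clause is renamed apart from the conclusion. The set $CSU(A,H)$ is a complete set of unifiers: every unifier agrees, on the free variables of the clause and the conclusion, with an instance of one of its members. Derivations are well-founded trees, which may branch infinitely at $\mathit{def}\mathcal L$.

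**Theorem 1.1 (Cut-Elimination).** *For every stratified definition, every sequent derivable in $FO\lambda^{\Delta\mathbb N}$ has a cut-free derivation.*

The proof occupies Sections 2 and 3. Since only $\mathit{cut}$ can have the conclusion $\longrightarrow\bot$, the theorem has the following consequence.

**Corollary 1.2 (Consistency).** *For no stratified definition is $\longrightarrow\bot$ derivable.*

## 2. A Forcing Relation on Sequents

### 2.1 Components

We fix a stratified definition and group the connectives so that most can be handled together. Call $\bot$, disjunctions, existential formulas and defined atoms *disjunctive*. Call $\top$, conjunctions and universal formulas *conjunctive*. The letters $D$ and $K$ range over these two classes, respectively. Their *components* are as follows:

- $\bot$ and $\top$ have none;
- $B_1\lor B_2$ and $B_1\land B_2$ have $B_1$ and $B_2$;
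- $\exists x.B$ and $\forall x.B$ have all the formulas $B[t/x]$;
- a defined atom $A$ has all the formulas $G\rho$ such that $H\triangleq G$ is a clause and $H\rho=A$.

We write $B\prec F$ when $B$ is a component of $F$. In that case $B\theta\prec F\theta$ and $\mathrm{lvl}(B)\le\mathrm{lvl}(F)$. Read upward, the right rules for $D$ and the left rules for $K$ replace the formula by any one component. The opposite rules also have a common description.

**Proposition 2.1.** *Consider a left rule introducing $D$ in $D,\Gamma\longrightarrow C$, or a right rule with conclusion $\Gamma\longrightarrow K$. Its premises belong to the set*
$$\{\,B,\Gamma\theta\longrightarrow C\theta\mid B\prec D\theta\,\}\qquad\text{or}\qquad\{\,\Gamma\theta\longrightarrow B\mid B\prec K\theta\,\},$$
*respectively, where $\theta$ ranges over all substitutions. Conversely, every member of the set is a substitution instance of a premise.*

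*Proof.* The first claim is read off the rules, as is the second for the propositional connectives. For a quantifier rule with eigenvariable $y$, the member given by $\theta$ and a term $t$ results from the premise by $\theta[y\mapsto t]$.

For $\mathit{def}\mathcal L$, let $B=G\rho$ with $H\rho=D\theta$. The substitution that acts as $\rho$ on the variables of the clause and as $\theta$ elsewhere unifies $D$ and $H$. On the relevant variables it therefore equals $\kappa\sigma$, for some $\kappa\in CSU(D,H)$ and some $\sigma$. Applying $\sigma$ to the premise for $\kappa$ gives $B,\Gamma\theta\longrightarrow C\theta$. ∎

### 2.2 The forcing rules

An *instance* of $\Gamma\longrightarrow C$ is a sequent $\Gamma\theta,\Theta\longrightarrow C\theta$, where $\Theta$ is any finite multiset. We write $\Gamma\vdash C$ when **every instance** of $\Gamma\longrightarrow C$ has a cut-free derivation. Thus $\vdash$ is closed under instances by definition.

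Call $P$ *inductive* if $\vdash P\,z$ and $P\,j\vdash P\,(s\,j)$, with $j$ not free in $P$. Then $P\theta$ is also inductive, as one sees by applying $\theta[j\mapsto j']$ with $j'$ fresh.

The relation $\Gamma\Vdash C$, read "$\Gamma$ forces $C$", is generated by the rules of Table II.

**Table II. The forcing rules**

| Rule | Conclusion | Conditions |
|---|---|---|
| hyp | $\Gamma\Vdash C$ | $C\in\Gamma$ |
| dis-R | $\Gamma\Vdash D$ | $\Gamma\Vdash B$ for some $B\prec D$ |
| con-R | $\Gamma\Vdash K$ | $\Gamma\theta\Vdash B$ for all $\theta$ and all $B\prec K\theta$ |
| imp-R | $\Gamma\Vdash B_1\supset B_2$ | $\Gamma\theta,\Theta\Vdash B_2\theta$ for all $\theta,\Theta$ such that $\Gamma\theta,\Theta\Vdash B_1\theta$ |
| nat-R | $\Gamma\Vdash\mathit{nat}\,t$ | $t=z$, or $t=s\,u$ and $\Gamma\Vdash\mathit{nat}\,u$ |
| dis-L | $\Gamma\Vdash C$ | $D\in\Gamma$, and $B,\Gamma\theta\Vdash C\theta$ for all $\theta$ and all $B\prec D\theta$ |
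| con-L | $\Gamma\Vdash C$ | $K\in\Gamma$, and $B,\Gamma\Vdash C$ for some $B\prec K$ |
| imp-L | $\Gamma\Vdash C$ | $(B_1\supset B_2)\in\Gamma$, $\ \Gamma\vdash B_1$, and $B_2,\Gamma\Vdash C$ |
| nat-L | $\Gamma\Vdash C$ | $\mathit{nat}\,t\in\Gamma$, $\ P$ is inductive, and $P\,t,\Gamma\Vdash C$ |

The definition proceeds by recursion on the level of the consequent. No rule refers to forcing at a higher level than its conclusion, because imp-L and nat-L use $\vdash$ for their side conditions. The only negative reference is to $B_1\theta$ in imp-R, and this formula has strictly lower level. Once the lower levels are fixed, the rules for level $n$ are therefore monotone, and we take the least relation closed under them. This is our only use of stratification.

Every forced sequent thus has a well-founded *forcing tree*. The *premises* of a node are the positive forcing conditions of its rule. In imp-R, the condition on $B_1\theta$ only determines which premises there are.

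**Proposition 2.2 (Stability).** *If $\Gamma\Vdash C$, then $\Gamma\sigma,\Theta\Vdash C\sigma$.*

*Proof.* We use induction on the forcing tree and reapply its last rule. Membership, $\prec$, $\vdash$ and inductiveness are all preserved. In con-R and dis-L, the premise now required for $\theta$ is the old premise for $\sigma\theta$ with $\Theta\theta$ added, which the induction hypothesis supplies. In imp-R, every required premise is already an old one. In the remaining rules we apply the induction hypothesis with $\sigma$ and $\Theta$. ∎

**Proposition 2.3 (Extraction).** *If $\Gamma\Vdash C$, then $\Gamma\vdash C$.*

*Proof.* By stability it suffices to show that every forced sequent has a cut-free derivation. We use induction on the forcing tree.

- For hyp, every sequent $C,\Gamma'\longrightarrow C$ has a cut-free derivation, by induction on $C$. We use $\mathit{init}$ for an atom, and otherwise the left and right rules of the outermost connective.
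- For dis-R, con-R and nat-R, we apply the corresponding right rule of Table I. For con-R, Proposition 2.1 shows that its premises are available.
- For imp-R, hyp gives $\Gamma,B_1\Vdash B_1$. Hence $\Gamma,B_1\Vdash B_2$ is a premise, and we apply ${\supset}\mathcal R$ to its cut-free derivation.
- For a left rule on $F\in\Gamma$, the corresponding rule of Table I derives $F,\Gamma\longrightarrow C$. Its premises come from the side conditions and the induction hypothesis, using Proposition 2.1 for dis-L. Then $c\mathcal L$ removes the extra $F$. ∎

## 3. Soundness of the Rules

We write $\Delta\Vdash\Gamma$ when $\Delta$ forces each member of $\Gamma$. A sequent $\Gamma\longrightarrow C$ is *valid* if
$$\Delta\Vdash\Gamma\theta\quad\text{implies}\quad\Delta\Vdash C\theta\qquad\text{for all }\Delta\text{ and }\theta.$$
Instances of valid sequents are valid. Moreover $\Gamma\Vdash\Gamma$ by hyp, so Proposition 2.3 gives
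$$\text{if }\Gamma\longrightarrow C\text{ is valid, then }\Gamma\vdash C.\tag{$*$}$$
Theorem 1.1 therefore follows from the next proposition.

**Proposition 3.1 (Soundness).** *Every derivable sequent is valid.*

*Proof.* We use induction on the derivation, so we assume that the premises of its last rule are valid. The cases of $\mathit{init}$, $c\mathcal L$ and $\mathit{cut}$ are immediate from the definition of validity.

**Right rules.** Let $\Gamma$ be the antecedent of the conclusion, and suppose $\Delta\Vdash\Gamma\theta$. For a disjunctive formula or for $\mathit{nat}$, we use the validity of the premise, if there is one, and apply dis-R or nat-R.

For a conjunctive formula $K$, take any $\sigma$ and any $B\prec K\theta\sigma$. The sequent $\Gamma\theta\sigma\longrightarrow B$ is valid by Proposition 2.1, and $\Delta\sigma\Vdash\Gamma\theta\sigma$ by stability. Hence $\Delta\sigma\Vdash B$, and con-R applies.

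For $B_1\supset B_2$, suppose that $\Delta\sigma,\Theta$ forces $B_1\theta\sigma$. By stability it also forces $\Gamma\theta\sigma$. It then forces $B_2\theta\sigma$ by the validity of the premise, and imp-R applies.

**Left rules.** Write the conclusion as $F,\Gamma\longrightarrow C$, with $F$ principal. For $\mathit{nat}\mathcal L$ it suffices to show that $\mathit{nat}\,x\longrightarrow P\,x$ is valid, where $x$ is not free in $P$. Indeed, the conclusion follows from this sequent and the third premise by substitution and cut, both of which preserve validity. In that case we therefore take $F=\mathit{nat}\,x$, $C=P\,x$, and $\Gamma$ empty.

We must show, for all $\Delta$ and $\theta$, that
$$\Delta\Vdash F\theta\quad\text{and}\quad\Delta\Vdash\Gamma\theta\qquad\text{imply}\qquad\Delta\Vdash C\theta.$$
We use a subordinate induction on the forcing tree of $\Delta\Vdash F\theta$.

*Case 1: the tree ends with a left rule.* Each premise has the form $B,\Delta\sigma\Vdash F\theta\sigma$, where $\sigma$ is the identity except in dis-L. Stability gives $B,\Delta\sigma\Vdash\Gamma\theta\sigma$, so the subordinate hypothesis gives $B,\Delta\sigma\Vdash C\theta\sigma$. The side conditions of a left rule do not mention the consequent. The same rule therefore yields $\Delta\Vdash C\theta$.

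*Case 2: the tree ends with hyp.* Then $F\theta\in\Delta$, and we apply the left forcing rule for $F\theta$. Its conditions hold as follows.

- $F$ is disjunctive. For $B\prec F\theta\sigma$, the sequent $B,\Gamma\theta\sigma\longrightarrow C\theta\sigma$ is valid by Proposition 2.1. Its antecedent is forced by $B,\Delta\sigma$, by hyp and stability. Thus $B,\Delta\sigma\Vdash C\theta\sigma$.
- $F$ is conjunctive. The premise is $B,\Gamma\longrightarrow C$ with $B\prec F$. Its validity gives $B\theta,\Delta\Vdash C\theta$, again by hyp and stability.
- $F$ is $B_1\supset B_2$. The first premise gives $\Delta\Vdash B_1\theta$, so $\Delta\vdash B_1\theta$ by extraction. The second gives $B_2\theta,\Delta\Vdash C\theta$.
- $F$ is $\mathit{nat}\,x$. The first two premises and $(*)$ show that $P$, and hence $P\theta$, is inductive. Finally, $(P\,x)\theta,\Delta\Vdash(P\,x)\theta$ by hyp.

*Case 3: the tree ends with a right rule.*

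- $F$ is disjunctive. Then $\Delta\Vdash B$ for some $B\prec F\theta$. The sequent $B,\Gamma\theta\longrightarrow C\theta$ is valid by Proposition 2.1, so $\Delta\Vdash C\theta$.
- $F$ is conjunctive, and the premise is $B,\Gamma\longrightarrow C$. Since $B\theta\prec F\theta$, the premises of con-R include $\Delta\Vdash B\theta$. Hence $\Delta\Vdash C\theta$.
- $F$ is $B_1\supset B_2$. The first premise gives $\Delta\Vdash B_1\theta$, so the premises of imp-R include $\Delta\Vdash B_2\theta$. The second premise then gives $\Delta\Vdash C\theta$.
- $F$ is $\mathit{nat}\,x$. If $x\theta=z$, we use the validity of $\longrightarrow P\,z$. Otherwise $x\theta=s\,u$, and $\Delta\Vdash\mathit{nat}\,u$ has a smaller tree. The subordinate hypothesis for $\theta[x\mapsto u]$ gives $\Delta\Vdash(P\theta)\,u$. The validity of $P\,j\longrightarrow P\,(s\,j)$, used with $\theta[j\mapsto u]$, then gives $\Delta\Vdash(P\theta)\,(s\,u)$. ∎

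This completes the proof of Theorem 1.1.

## 4. Related Work

The closest earlier proof is that of McDowell and Miller [2000], which adapts the reducibility method of Tait and Martin-Löf [Martin-Löf 1971]. Forcing descends from their reducibility predicate. In particular, we owe to them the recursion on levels, the special treatment of implication, and the use of a weaker property for side premises.

Their proof introduces a multicut rule, reduction steps for the combinations of rules above a multicut, substitution into derivations, normalizability, and reducibility. Its main lemma is an induction on height, with subordinate inductions on the number of cut formulas and on the reductions of their derivations. The behavior of this measure in a $\mathit{def}\mathcal L$ case is the subject of an erratum by Gacek and Nadathur [2008].

In Proposition 3.1 the subordinate induction concerns a single formula. The other assumptions need only remain forced, so nothing about their trees has to be measured. Case 1 replaces all the permutations of left rules, and cut and contraction require no work.

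Tiu and Momigliano [2012] treat a stronger logic with induction and co-induction. Guermond and Nadathur [2025] and Guermond [2026] treat ground versions of logics with weaker stratification. All of these proofs use cut reductions and reducibility of derivations.

Obtaining cut-elimination from soundness for a model built out of cut-free provability is a known method; see Okada [2002]. Brotherston and Simpson [2011] give a semantic proof for classical inductive definitions. Suzuki, Grellois, and Sano [2026] give one for propositional intuitionistic linear logic with fixed points. Neither system has case analysis by unification, which we accommodate by quantifying over substitutions in the forcing rules.

Several other ingredients are borrowed:

- The interplay of hyp and extraction is that of normalization by evaluation [Berger and Schwichtenberg 1991]. Closure under left rules resembles the covers used there for sums [Altenkirch et al. 2001].
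- The rule imp-R is Kripke's clause for implication, used in the manner of the $\Omega$-rule of Buchholz [1981]; see also Terui [2018].
- Viewing formulas as infinitary conjunctions and disjunctions follows Tait [1968].

## PART II: REASONING ABOUT PCF

In this part we reason inside $FO\lambda^{\Delta\mathbb N}$, presenting derivations as intuitionistic arguments. When applying $\mathit{nat}\mathcal L$, we place any standing assumptions in the induction predicate and conjoin $\mathit{nat}\,i$ to it.

## 5. Representation of the Language

### 5.1 The definition

We recall the encoding of McDowell and Miller [2002]. PCF terms and types are represented in one base type, on which equality is defined by $X\equiv X\triangleq\top$. List membership is defined by $X\in(X{::}L)\triangleq\top$ and $X\in(Y{::}L)\triangleq X\in L$. Provability in the object logic, with a height bound as subscript, is defined by
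$$\begin{aligned}
\mathit{seq}_I\,(A'{::}L)\,\langle A\rangle&\triangleq A\in(A'{::}L)&
\mathit{seq}_{sI}\,L\,\langle A\rangle&\triangleq\exists b\,(\mathit{prog}\,A\,b\land\mathit{seq}_I\,L\,b)\\
\mathit{seq}_I\,L\,\mathit{tt}&\triangleq\top&
\mathit{seq}_{sI}\,L\,(B\mathbin{\&}C)&\triangleq\mathit{seq}_I\,L\,B\land\mathit{seq}_I\,L\,C\\
\mathit{seq}_{sI}\,L\,(A\Rightarrow B)&\triangleq\mathit{seq}_I\,(A{::}L)\,B&
\mathit{seq}_{sI}\,L\,(\textstyle\bigwedge B)&\triangleq\forall x\,\mathit{seq}_I\,L\,(B\,x).
\end{aligned}$$
We write $l\rhd b$ for $\exists i\,(\mathit{nat}\,i\land\mathit{seq}_i\,l\,b)$. Note that $a\in l$ implies $\mathit{seq}_i\,l\,\langle a\rangle$, since $\mathit{def}\mathcal L$ shows that $l$ is nonempty.

A *program clause* $A\leftarrow G_1,\dots,G_n$ stands for $\mathit{prog}\,A\,(G_1\mathbin{\&}\cdots\mathbin{\&}G_n)\triangleq\top$, where the empty conjunction is $\mathit{tt}$. We omit the brackets around atoms from now on. The typing clauses are
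$$\begin{gathered}
\mathit{zero}:\mathit{num}\qquad \mathit{true}:\mathit{bool}\qquad \mathit{false}:\mathit{bool}\qquad \mathit{is\_zero}\,M:\mathit{bool}\leftarrow M:\mathit{num}\\
\mathit{succ}\,M:\mathit{num}\leftarrow M:\mathit{num}\qquad \mathit{pred}\,M:\mathit{num}\leftarrow M:\mathit{num}\\
\mathit{if}\,M\,N_1\,N_2:T\leftarrow M:\mathit{bool},\ N_1:T,\ N_2:T\\
\mathit{app}\,M\,N:T\leftarrow M:\mathit{arr}\,U\,T,\ N:U\\
\mathit{abs}\,T\,R:\mathit{arr}\,T\,U\leftarrow\textstyle\bigwedge x\,(x:T\Rightarrow R\,x:U)\\
\mathit{rec}\,T\,R:T\leftarrow\textstyle\bigwedge x\,(x:T\Rightarrow R\,x:T).
\end{gathered}$$

We abbreviate the remaining clauses using Table III.

**Table III. Redexes $E[W]$ and their results $Q$**

| Row | $E$ | $W$ | $Q$ |
|---|---|---|---|
| 1 | $\mathit{pred}\,\square$ | $\mathit{zero}$ | $\mathit{zero}$ |
| 2 | $\mathit{pred}\,\square$ | $\mathit{succ}\,V$ | $V$ |
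| 3 | $\mathit{is\_zero}\,\square$ | $\mathit{zero}$ | $\mathit{true}$ |
| 4 | $\mathit{is\_zero}\,\square$ | $\mathit{succ}\,V$ | $\mathit{false}$ |
| 5 | $\mathit{if}\,\square\,N_1\,N_2$ | $\mathit{true}$ | $N_1$ |
| 6 | $\mathit{if}\,\square\,N_1\,N_2$ | $\mathit{false}$ | $N_2$ |
| 7 | $\mathit{app}\,\square\,N$ | $\mathit{abs}\,T\,R$ | $R\,N$ |

A *frame* is $\mathit{succ}\,\square$ or one of the expressions $E$ in the table. Let $c$ range over $\mathit{zero}$, $\mathit{true}$, $\mathit{false}$ and $\mathit{abs}\,T\,R$.

- *Values:* $\mathit{value}\,c$, and $\mathit{value}\,(\mathit{succ}\,V)\leftarrow\mathit{value}\,V$.
- *Transitions:* $E[W]\leadsto Q$ for each row, with premise $\mathit{value}\,V$ in rows 2 and 4; $E[M]\leadsto E[M']\leftarrow M\leadsto M'$ for each frame; and $\mathit{rec}\,T\,R\leadsto R\,(\mathit{rec}\,T\,R)$.
- *Sequences:* $M\leadsto^*M$, and $M\leadsto^*N\leftarrow M\leadsto M',\ M'\leadsto^*N$.
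- *Evaluation:* $c\Downarrow c$; $\ \mathit{succ}\,M\Downarrow\mathit{succ}\,V\leftarrow M\Downarrow V$; and $\mathit{rec}\,T\,R\Downarrow V\leftarrow R\,(\mathit{rec}\,T\,R)\Downarrow V$. Rows 1–4 give $E[M]\Downarrow Q\leftarrow M\Downarrow W$. Rows 5–7 give $E[M]\Downarrow V\leftarrow M\Downarrow W,\ Q\Downarrow V$.

Let $\mathcal D$ be any stratified definition whose clauses for $\equiv$, $\in$, $\mathit{seq}$ and $\mathit{prog}$ are exactly these. The definition in McDowell and Miller's Theorem 8.2 is of this kind.

### 5.2 Derived principles

**Proposition 5.1.** *The following are derivable from $\mathcal D$, assuming $\mathit{nat}\,i$ and $\mathit{nat}\,j$.*

1. *If every element of $l$ is in $l'$, then $\mathit{seq}_i\,l\,b$ implies $\mathit{seq}_{si}\,l'\,b$.*
2. *The clauses for $\&$, $\Rightarrow$ and $\bigwedge$ can be inverted at the same height $i$. For example, $\mathit{seq}_i\,l\,(\bigwedge b)$ implies $\forall x\,\mathit{seq}_i\,l\,(b\,x)$.*
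3. *There is a $k$ with $\mathit{nat}\,k$ such that, for all $l,l',b$:*
   - *(a) $\mathit{seq}_j\,l\,b$ implies $\mathit{seq}_k\,l\,b$;*
   - *(b) if each $a\in l$ satisfies $a\in l'\lor\forall l''\,\mathit{seq}_j\,l''\,a$, then $\mathit{seq}_i\,l\,b$ implies $\mathit{seq}_k\,l'\,b$.*

*Proof.* For (1), use induction on $i$, generalizing $l,l',b$. Analyze the assumption by $\mathit{def}\mathcal L$, apply the induction hypothesis to the occurrences of $\mathit{seq}$ in the body, and reapply the same clause. In the clause for $\Rightarrow$, the inclusion passes to $a{::}l$ and $a{::}l'$.

For (2), no clause applies at height $z$. At a successor height, use $\mathit{def}\mathcal L$ and then (1).

For (3), use induction on $i$, starting from $k=j$ and replacing $k$ by $s\,k$ at each step. Property (a) is preserved by (1). For (b), analyze the assumption by $\mathit{def}\mathcal L$. The clause for $\mathit{tt}$ is trivial, and the membership clause follows from the condition on $l$ and (a). In the other four clauses, apply the induction hypothesis and reapply the clause. The condition on $l,l'$ again passes to $a{::}l$ and $a{::}l'$. ∎

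We now let a judgment $a$ standing alone abbreviate $\mathit{nil}\rhd a$. The proposition gives four principles.

*Introduction.* Program clauses may be used as inference rules, since (3) with $l=l'$ brings any two premises to a common height.

*Rule induction.* To derive $\Phi(l,\bar x)$ from $l\rhd p\,\bar x$, use induction on $i$ in $\forall l\,\bar x\,(\mathit{seq}_i\,l\,(p\,\bar x)\supset\Phi(l,\bar x))$. At height $z$, the only case is $p\,\bar x\in l$. At height $s\,i$, applying $\mathit{def}\mathcal L$ to $\mathit{seq}$ and $\mathit{prog}$ gives in addition one case for each program clause for $p$. By (2), its premises hold at height $i$, even under $\bigwedge$ and $\Rightarrow$, so the induction hypothesis applies to them. For predicates other than typing we may fix $l=\mathit{nil}$, which removes the membership case.

*Inversion.* Taking $\Phi$ to be the disjunction of the cases, written with $\exists$ and $\equiv$, gives case analysis on a judgment. The resulting equations are simplified by injectivity and disjointness of constants, which follow from $\mathit{def}\mathcal L$ on $\equiv$.

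*Substitution.* From $\mathit{nil}\rhd\bigwedge x\,(x:u\Rightarrow r\,x:t)$ and $n:u$ we obtain $r\,n:t$. Indeed, (2) gives $((n:u){::}\mathit{nil})\rhd r\,n:t$. By (1), $n:u$ holds at a single height in all contexts. Now apply (3b) with $l'=\mathit{nil}$.

## 6. Analysis of the Language

**Theorem 6.1.** *The universal closures of the following are derivable in $FO\lambda^{\Delta\mathbb N}$ from $\mathcal D$.*

Determinacy of semantics:
$$\begin{gathered}
m\Downarrow m_1\supset m\Downarrow m_2\supset m_1\equiv m_2\\
m\leadsto m_1\supset m\leadsto m_2\supset m_1\equiv m_2\\
\mathit{value}\,v_1\supset m\leadsto^*v_1\supset\mathit{value}\,v_2\supset m\leadsto^*v_2\supset v_1\equiv v_2
\end{gathered}$$

Equivalence of semantics:
$$m\Downarrow v\supset(\mathit{value}\,v\land m\leadsto^*v)\qquad\quad(\mathit{value}\,v\land m\leadsto^*v)\supset m\Downarrow v$$

Subject reduction, for $\mathcal S$ each of $\Downarrow$, $\leadsto$ and $\leadsto^*$:
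$$m\mathrel{\mathcal S}n\supset\forall t\,(m:t\supset n:t)$$

Unicity of typing:
$$m:t_1\supset m:t_2\supset t_1\equiv t_2$$

*Proof.* **Unicity.** We instantiate each bound variable with a tag that records its type. The expression $\mathit{arr}\,t\,t$ serves as the tag, since it determines $t$ and no typing clause has it as subject. Call $l$ *tagged* if
$$\forall m\,\forall t\,\big((m:t)\in l\supset m\equiv\mathit{arr}\,t\,t\big).$$
The empty list is tagged. We show for tagged $l$ that $l\rhd m:t_1$ and $l\rhd m:t_2$ imply $t_1\equiv t_2$. We use rule induction on the first judgment, generalizing $t_2$, and inversion on the second.

If either judgment comes from membership in $l$, then $m$ is a tag, so both do. Thus $\mathit{arr}\,t_1\,t_1\equiv\mathit{arr}\,t_2\,t_2$, and $t_1\equiv t_2$.

Otherwise both come from the unique clause for the head constant of $m$. For $\mathit{if}$, apply the induction hypothesis to $N_1$. For $\mathit{app}$, apply it to $M$ and use injectivity of $\mathit{arr}$. For $\mathit{abs}\,T\,R$, instantiate $x$ with $\mathit{arr}\,T\,T$ in both premises. The extended context is tagged, so the induction hypothesis identifies the two result types. In every other clause the subject determines the type directly.

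**Equivalence.** Induction on $\mathit{value}\,v$ shows that a value evaluates to itself and has no transition. Induction on $\leadsto^*$ shows that this relation is transitive and closed under frames. Note also that the transition clause of a row applies exactly when its $W$ is a value.

The first implication is by induction on $m\Downarrow v$. The cases for $c$, $\mathit{succ}$ and $\mathit{rec}$ use reflexivity, closure under frames, and one unfolding step, respectively. For a row, the induction hypothesis gives $\mathit{value}\,W$ and $M\leadsto^*W$, so $E[M]\leadsto^*E[W]\leadsto Q$. In rows 1–4, $Q$ is a value (in row 2, by inversion on $\mathit{value}\,W$). In rows 5–7, we finish with the induction hypothesis for $Q\Downarrow v$.

For the converse, by induction on $\leadsto^*$ it suffices to show that $m\leadsto m'$ and $m'\Downarrow v$ imply $m\Downarrow v$. We use induction on the transition, generalizing $v$.

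- For a frame, each evaluation clause for $E[M']$ uses $M'$ only as the subject of its first premise. The induction hypothesis replaces it by $M$.
- For $\mathit{rec}$, apply its evaluation clause.
- In rows 5–7, combine $W\Downarrow W$ with $Q\Downarrow v$.
- In rows 1, 3 and 4, inversion gives $v\equiv Q$, and $W\Downarrow W$ gives $E[W]\Downarrow Q$.
- In row 2, $V\Downarrow v$ gives $\mathit{succ}\,V\Downarrow\mathit{succ}\,v$, and hence $\mathit{pred}\,(\mathit{succ}\,V)\Downarrow v$.

**Determinacy.** For $\leadsto$, use induction on one transition and inversion on the other. Two frame steps use the same frame, so the induction hypothesis applies. A frame step cannot compete with a row, since $W$ would be a value with a transition. The redexes of distinct rows and of $\mathit{rec}$ do not unify, and each determines its result.

For $\leadsto^*$, use induction on one sequence and inversion on the other. If either is empty then both are, since values have no transitions. Otherwise their first steps agree, and the induction hypothesis applies. Determinacy of $\Downarrow$ follows by equivalence.

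**Subject reduction.** For $\leadsto$, use induction on the transition, generalizing $t$, and invert the typing judgment. For a frame, apply the induction hypothesis to the first premise and reapply the typing clause. In rows 1, 3 and 4, $Q$ is a constant of the required type. In rows 5 and 6, the desired judgment is a premise, and in row 2 it follows by a second inversion. In row 7, invert the typing of $\mathit{abs}\,T\,R$ and use substitution with $N$. For $\mathit{rec}$, use substitution with $\mathit{rec}\,T\,R$.

The result for $\leadsto^*$ follows by induction, and the result for $\Downarrow$ by equivalence. ∎

## 7. Related Work

Proposition 5.1 is a compact form of the usual structural and cut properties of the object logic. The arguments for determinacy, equivalence and subject reduction are the textbook ones, and we claim no novelty for them.

The usual proof of unicity maintains that the context assigns types to distinct variables. McDowell and Miller [2002] observe that this invariant cannot be stated for the present encoding. Their derivation, detailed in McDowell [1997], uses the term $\mathit{rec}\,u\,(\lambda y.y)$, whose only type is $u$. They note that it does not carry over to languages without recursion. Other treatments recover the usual invariant by making eigenvariables explicit, as in their Section 9, or by adding the $\nabla$-quantifier [Gacek et al. 2012].

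Our tag simplifies their device: the expression standing for a variable has to determine its type, but it need not be typable in the empty context. The choice of $\mathit{arr}\,t\,t$ uses the fact that their encoding gives terms and types the same sort. With separate sorts, one would add an inert constant from types to terms. Instantiating bound variables with useful data is also familiar from parametric higher-order abstract syntax [Chlipala 2008].

## 8. Conclusion

Cut-elimination for $FO\lambda^{\Delta\mathbb N}$ follows from three properties of one relation: forcing is stable under instances, it implies cut-free derivability, and it validates every rule. The proof covers infinite stratified definitions, unrestricted higher-order unification, open sequents, and arbitrary induction predicates.

The argument establishes the existence of cut-free derivations, which is what the theorem asserts and what the consistency and adequacy results use. It says nothing about the termination of a particular cut-reduction procedure. It would be interesting to see whether it extends to co-induction and to the $\nabla$-quantifier.
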